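# Noise Structures That Allow Incremental Projection Learning with a Fixed Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Sugiyama and Ogawa showed that, under uncorrelated noise, incremental projection learning reproduces batch learning from a memory that does not grow with the number of training examples. We determine for which noise this remains possible when the examples may arrive in any order. The noise correlation is assumed to be known and positive definite, and memory is counted in real numbers that depend continuously on the sample values. First, we show that a fixed memory suffices if and only if the input set splits into an irrelevant part, a part on which the noise is white up to finite-rank terms, and finitely many two-sided Markov chains along which the target functions obey the interpolation rule of the noise. The size of the splitting gives the optimal memory within a factor of ten. Second, storing a fixed number of raw examples suffices if and only if the white part can be taken empty. Finally, we classify the stationary noises on Euclidean space that consist of a continuous and a white component. For a nonzero finite-dimensional model, only two cases allow a fixed memory: white noise plus finitely many random sinusoids, and Ornstein–Uhlenbeck noise on the line with matching exponential splines as targets.

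## Nomenclature

| Symbol | Meaning |
|---|---|
| $X$, $H$ | input set, space of target functions |
| $Q$ | noise correlation function |
| $g_S$, $Q_S$, $Q_{ST}$ | restrictions to $S$, $S\times S$, $S\times T$ |
| $f_S$ | learning result from the examples at $S$ |
| $d$ | memory dimension |
| $H[J]$ | span of $H$ and the functions $Q(\cdot,z)$, $z\notin J$ |
| $N$, $B$, $C_j$ | idle set, pool, chains |
| $A^*$, $A^\dagger$ | adjoint, Moore–Penrose inverse |

## 1 Introduction

Incremental projection learning (IPL) updates a learning result one example at a time and agrees exactly with batch projection learning (Ogawa, 1987; Sugiyama & Ogawa, 2001a). Its general form keeps all past sample values. Sugiyama and Ogawa (2001b) made two further observations. An example that has no effect now may become effective later. Nevertheless, a memory of fixed size is enough when the noise correlation matrix is positive definite and diagonal. It is natural to ask for the converse: **what must the noise look like if a fixed memory preserves everything that can ever become effective?**

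When the order of the examples is prescribed, the answer belongs to state-space theory (Kalman, 1960; Gevers & Kailath, 1973; Dewilde & van der Veen, 1998). Li (2004) gave conditions for a linear estimator to be recursive along a given sequence, and Zhang et al. (2005) studied the storage needed for delayed measurements in a given state-space model. For independent data, fixed-size summaries are governed by the Pitman–Koopman–Darmois theorem (e.g., Koopman, 1936). Jenkinson Alvarez (2026) obtained a counterpart for smooth convex losses that are additive over examples. In IPL, however, the noise is correlated and the next input is arbitrary. To our knowledge, no classification was available for this situation.

In this paper, we give one for every known positive definite correlation function on an arbitrary input set. First, we show that only two mechanisms yield a fixed memory: accumulating weighted sums, and keeping the two outermost examples of a Markov chain. If finitely many of these do not suffice, then at every sample size some set of examples cannot be compressed at all. Second, we determine when stored examples suffice without sums. Finally, we treat continuous and stationary noise.

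The proofs draw on the graph of an inverse covariance matrix (Lauritzen, 1996), the greedy construction of spanning trees with many leaves (Kleitman & West, 1991), and the relation between off-diagonal rank and diagonal-plus-low-rank form (Karam, 2026).

## 2 Formulation of the memory problem

### 2.1 Projection learning

Let $H$ be a real reproducing kernel Hilbert space on a set $X$. A training example is a pair $(x,y(x))$ with $y(x)=f(x)+n(x)$, where $f\in H$ is the target. The noise correlation
$$Q(x,x')=E\,[n(x)n(x')]$$
is known, and **$Q_S$ is assumed to be positive definite for every finite $S\subset X$**. Each point is sampled at most once. Repeated measurements at one location are represented by distinct points of $X$.

Let $A_Sh=h_S$ be the sampling operator, and put $V_S=A_S^*Q_S^{-1}A_S$.

**Proposition 1** (Ogawa, 1987) *The projection learning result obtained from the examples at $S$ is*
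$$f_S=V_S^\dagger A_S^*Q_S^{-1}y_S. \tag{1}$$

This is the generalized least squares estimate of minimum norm. Since $V_S$ and $A_S^*$ have the same range, $f_S$ determines, and is determined by, the numbers
$$\langle V_Sf_S,h\rangle=y_S^\top Q_S^{-1}h_S,\qquad h\in H. \tag{2}$$

### 2.2 Memory of an incremental method

An incremental method is *exact* if it returns eq.(1) after every finite sequence of distinct inputs, whatever the real sample values are. It has *memory size* $k$ if, apart from information that depends on the inputs alone, it retains at most $k$ real numbers. For each input sequence, these must be continuous functions of the sample values. Continuity excludes packing many real numbers into one. Our lower bounds thus grant free access to all past inputs, although our algorithm will not need it.

**Definition 1** Vectors $y,y'\in\mathbb R^S$ are *equivalent* if they give the same learning result after the addition of any common finite set of further examples, including the empty set. The set $S$ is *incompressible* if no two distinct vectors are equivalent. The *memory dimension* $d$ is the supremum of the sizes of incompressible sets.

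After an incompressible set $S$, the state of an exact method is an injective function of $y_S$. By invariance of domain, its memory size is at least $|S|$. Hence every exact method has memory size at least $d$.

## 3 Noise structures that allow a fixed memory

### 3.1 Idle sets, chains, and pools

For $J\subset X$, let $H[J]$ be the linear span of $H$ and the functions $Q(\cdot,z)$ with $z\in X\setminus J$.

**Definition 2**

(a) A set $N$ is *idle* if every $g\in H[N]$ vanishes on $N$.

(b) A set $C$ with a linear order $\prec$ is a *chain* if, for all $a\prec x\prec b$ in $C$, there are scalars $\lambda,\lambda'$ such that
$$g(x)=\lambda g(a)+\lambda' g(b)\quad\text{for all } g\in H[(a,b)_C], \tag{3}$$
where $(a,b)_C=\{z\in C:a\prec z\prec b\}$.

(c) A set $B$ is a *pool of rank $\rho$* if there are maps $\varphi:B\to\mathbb R^\rho$ and $\sigma:B\to(0,\infty)$ and a $\rho\times\rho$ matrix $\Gamma$ such that
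$$Q(x,x')=\sigma(x)\delta_{xx'}+\varphi(x)^\top\Gamma\varphi(x'),\qquad x,x'\in B, \tag{4}$$
and every $g\in H[B]$ has the form $\varphi(x)^\top c(g)$ on $B$ for some $c(g)\in\mathbb R^\rho$.

A *decomposition* is a partition of $X$ into an idle set, a pool of finite rank $\rho$, and finitely many chains $C_j$, any of which may be empty. Its *cost* is $\rho+\sum_j\min(|C_j|,2)$.

An idle set carries no signal and is uncorrelated with the rest of $X$. Eq.(3) says that $y(x)-\lambda y(a)-\lambda'y(b)$ contains no signal and is uncorrelated with all noise outside $(a,b)_C$. This is the two-sided Markov, or reciprocal, property (Jamison, 1970), combined with a condition on $H$. Taking $g=Q(\cdot,a)$ and $g=Q(\cdot,b)$ gives
$$(\lambda,\lambda')=(Q(x,a),Q(x,b))\,Q_{\{a,b\}}^{-1}. \tag{5}$$

If $Q$ is diagonal and $\dim H<\infty$, then $X$ is a pool. This is the case treated by Sugiyama and Ogawa (2001b). If $Q(x,x')=\min(x,x')$ on $(0,\infty)$ and $H$ consists of the affine functions, then $X$ is a chain. Our main result is that nothing else occurs.

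**Theorem 1 (Classification)** *The following conditions are equivalent.*

(a) *There is an exact method of finite memory size.*

(b) *$d<\infty$.*

(c) *$X$ has a decomposition.*

*In this case, the least memory size $k$ and the least cost $\kappa$ satisfy*
$$d\le k\le\kappa\le10d. \tag{6}$$

Appendix A contains the proof. The constant does not depend on $X$, $H$, or $Q$, so eq.(6) is informative for finite $X$ as well.

Subsets of incompressible sets are incompressible (Lemma 1). Consequently, if there is a single $m$ such that every set of $m$ examples can be compressed, then a fixed memory works at all sample sizes. Otherwise $m$ numbers are needed after $m$ examples in the worst case, for every $m$. No intermediate rate such as $\log m$ or $\sqrt m$ occurs.

### 3.2 A fixed-memory form of IPL

Given a decomposition and the current input set $S$, let $E$ consist of the least and greatest points of each nonempty $S\cap C_j$. The learner stores the examples at $E$ and the sums
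$$t=\sum_{x\in S\cap B}\frac{y(x)\varphi(x)}{\sigma(x)},\qquad M=\sum_{x\in S\cap B}\frac{\varphi(x)\varphi(x)^\top}{\sigma(x)}. \tag{7}$$
A new example in the pool is added to the sums. One in a chain is compared with the two stored ends of that chain. One in the idle set is discarded.

Let $F$ be the matrix with columns $c(Q(\cdot,z))$, $z\in E$.

**Theorem 2** *For each $h\in H$, the system*
$$(I_\rho+\Gamma M)u+Fw=c(h),\qquad F^\top Mu+Q_Ew=h_E \tag{8}$$
*has a unique solution $(u,w)$. For every $h'\in H$,*
$$\langle V_Sf_S,h\rangle=u^\top t+w^\top y_E,\qquad \langle V_Sh',h\rangle=u^\top Mc(h')+w^\top h'_E. \tag{9}$$
*Hence the stored quantities determine $f_S$, and the method is exact with memory size at most the cost of the decomposition.*

The proof is in Appendix B. With a decomposition of least cost, the entire state, including its input-dependent part, consists of $O(d^2)$ numbers and $O(d)$ input points.

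## 4 Memory consisting of training examples

A simple way to limit memory is to keep a few examples and relearn from them. We say that *$q$ stored examples suffice* if, for every finite $S$, there is a rule $y\mapsto J(y)\subset S$ with $|J(y)|\le q$ such that two vectors are equivalent whenever they have the same selected set and the same values on it. The selection may depend on the sample values in any way, continuous or not.

**Theorem 3** *A fixed number of stored examples suffices if and only if $X$ has a decomposition with an empty pool. The least such number $q$ and the least cost $\kappa_0$ of such a decomposition satisfy $q\le\kappa_0\le7q$.*

The proof is in Appendix C. Thus, whenever any selection rule works, so does a rule that ignores the sample values and keeps the ends of finitely many chains.

## 5 Continuous and stationary noise

Theorem 1 concerns the worst set of inputs. For continuous noise in two or more variables, incompressibility holds with only one kind of exception.

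**Theorem 4** *Let $X$ be a connected open subset of $\mathbb R^L$ with $L\ge2$, and let $Q$ be continuous. A finite set $S$ is incompressible unless $H\subset\operatorname{span}\{Q(\cdot,s):s\in S\}$. In particular, $d=\infty$ if $H\ne\{0\}$.*

For stationary noise, the possible decompositions can be listed.

**Theorem 5** *Let $X=\mathbb R^L$, $H\neq\{0\}$, and $Q(x,x')=\tau\delta_{xx'}+R(x-x')$, where $\tau\ge0$ and $R$ is a continuous covariance function. Then $d<\infty$ if and only if one of the following holds.*

(a) *$\tau>0$, $\dim H<\infty$, and $R(x)=\sum_jc_j\cos\langle\omega_j,x\rangle$ is a finite, possibly empty, sum.*

(b) *$\tau=0$, $L=1$, and $R(x)=ce^{-\gamma|x|}$ with $c,\gamma>0$. Moreover, there is a finite set $K$ such that, on each component of $\mathbb R\setminus K$, every $h\in H$ is a linear combination of $e^{\gamma x}$ and $e^{-\gamma x}$.*

The proofs are in Appendices D and E.

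Theorem 5 shows how much the freedom of order matters. Consider estimating a constant under Ornstein–Uhlenbeck noise. If the inputs increase, a Kalman recursion works with a fixed memory. If they come in arbitrary order, all sample values must be kept in the worst case. Also, for $H=\operatorname{span}\{e^{\gamma x}\}$, white noise and the noise in (b) each allow a fixed memory, while their sum does not.

## 6 Conclusion

For known positive definite noise and arbitrary order of presentation, we characterized the models in which projection learning can be carried out exactly with a fixed memory. Weighted sums over a pool and the end examples of finitely many chains attain the optimal memory size within a factor of ten. Chains alone account for the cases in which stored examples suffice. Singular correlation matrices and approximate learning were not treated, and the constants 10 and 7 are not claimed to be optimal.

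## Appendices

### A Proof of Theorem 1

For a finite set $S$, define
$$W(S)=\operatorname{span}\{(Q_Z^{-1}h_Z)_S:\ Z\supset S\text{ finite},\ h\in H\}.$$
We use four lemmas, which are proved in Appendix F.

**Lemma 1** *Vectors $y,y'\in\mathbb R^S$ are equivalent if and only if $y-y'\perp W(S)$. Subsets of incompressible sets are incompressible. Moreover, $\dim W(S)\le d$ and $\dim H\le d$.*

For a finite set $Z$, put $P=Q_Z^{-1}$ and write $Pg$ for $Pg_Z$. Let $G_Z$ be the graph on $Z$ and one extra vertex $o$ defined as follows. Distinct $x,z\in Z$ are adjacent if $P_{xz}\ne0$. The vertex $o$ is adjacent to $x$ if $(Ph)(x)\ne0$ for some $h\in H$.

**Lemma 2** *Let $S,T\subset Z$ be disjoint, and suppose that $T\cup\{o\}$ induces a connected subgraph of $G_Z$.*

(a) *$W(S)$ contains $(Ph)_S$ for all $h\in H$ and the column $P_{Sz}$ for all $z\in T$.*

(b) *If also $P_{Sz}=0$ for all $z\in Z\setminus(S\cup T)$, then $P_{SS}\,g_S\in W(S)$ whenever $g\in H$ or $g=Q(\cdot,z)$ with $z\in Z\setminus S$.*

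Call a set $\Lambda$ *$d$-thin* if, for every finite $S\subset\Lambda$, the restriction of $H[S]$ to $S$ has dimension at most $d$. We say that a property holds *within $Z$* if it holds when the points $z$ in the definition of $H[\cdot]$ are restricted to $Z$.

**Lemma 3** *Let $d<\infty$. Every finite $Z$ has a partition into sets $N,\Lambda,C_1,\dots,C_{3d}$, possibly empty, such that within $Z$ the set $N$ is idle, $\Lambda$ is $d$-thin, and each $C_j$ is a chain. In addition, every point of $\Lambda$ lies in the support of a vector of $W(\Lambda)$.*

**Lemma 4** *A $d$-thin set becomes a pool of rank at most $d$ after the removal of at most $3d$ points.*

**(Proof of Theorem 1)** Section 2.2 gives (a)$\Rightarrow$(b) and $d\le k$. Theorem 2 gives (c)$\Rightarrow$(a) and $k\le\kappa$.

Assume (b). Consider pairs consisting of a labelling of $X$ by the symbols $N,\Lambda,C_1,\dots,C_{3d}$ and a binary relation on $X$. They form a product of finite sets, which is compact. For finite $Z$, let $\Omega_Z$ be the set of pairs whose restriction to $Z$ gives a partition, with chain orders, as in the first assertion of Lemma 3. Each $\Omega_Z$ is closed and nonempty. The defining properties pass to subsets, so $\Omega_{Z'}\subset\Omega_Z$ for $Z\subset Z'$. Hence some pair belongs to every $\Omega_Z$.

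For this pair, $N$ is idle and $\Lambda$ is $d$-thin in $X$, since any violation involves finitely many points. Each $C_j$ is a chain in $X$, since the coefficients in eq.(5) do not depend on $Z$. Apply Lemma 4 to $\Lambda$, and make each removed point a one-point chain. The resulting decomposition has cost at most $d+2\cdot3d+3d=10d$. ∎

### B Proof of Theorem 2

Put $Y=(S\cap B)\cup E$. For any $(u,w)$, define $v\in\mathbb R^S$ by $v(x)=\varphi(x)^\top u/\sigma(x)$ on $S\cap B$, by $v_E=w$, and by zero elsewhere. Then $\sum_{x\in S\cap B}\varphi(x)v(x)=Mu$. From eq.(4),
$$(Q_Sv)(x)=\varphi(x)^\top\big((I_\rho+\Gamma M)u+Fw\big)\quad(x\in S\cap B),\qquad (Q_Sv)_E=F^\top Mu+Q_Ew. \tag{10}$$

If $(u,w)$ solves the homogeneous version of eq.(8), then $Q_Yv_Y=0$, so $v=0$. Hence $w=0$ and $Mu=0$, and the first equation gives $u=0$. The square system (8) is therefore nonsingular.

Now let $(u,w)$ solve eq.(8). By eq.(10), the function $g=h-\sum_{z\in Y}v(z)Q(\cdot,z)$ vanishes on $Y$. It belongs to $H[N]$, so it vanishes on $N$. If $a\prec b$ are the ends of $S\cap C_j$, then $g\in H[(a,b)_{C_j}]$, so $g$ vanishes on $S\cap C_j$ by eq.(3). Thus $g_S=0$, that is, $v=Q_S^{-1}h_S$. Taking inner products with $y_S$ and $h'_S$ gives eq.(9). Eq.(9) determines both $V_S$ and $V_Sf_S$, and hence $f_S=V_S^\dagger V_Sf_S$. ∎

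### C Proof of Theorem 3

If the pool is empty, the method of Theorem 2 stores only the examples at $E$. This gives sufficiency and $q\le\kappa_0$.

Conversely, suppose that $q$ stored examples suffice. Let $U(S)$ be the union of the supports of the vectors in $W(S)$. We claim that $|U(S)|\le q$.

Suppose not. For each $J\subset S$ with $|J|\le q$, choose $s\in U(S)\setminus J$. By Lemma 1, two vectors that differ only at $s$ are inequivalent, so they cannot both select $J$. Hence at most $n^{|S|-1}$ vectors of the grid $\{1,\dots,n\}^S$ select $J$. Summing over $J$ gives $n^{|S|}\le2^{|S|}n^{|S|-1}$, which is false for large $n$.

It follows that $d\le q$, and that $|\Lambda|=|U(\Lambda)|\le q$ in Lemma 3. The bound $|\Lambda|\le q$ passes to subsets, so it can be included in the compactness argument of Appendix A. Making each point of $\Lambda$ a chain gives a decomposition with an empty pool and cost at most $6d+q\le7q$. ∎

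### D Proof of Theorem 4

Choose $h\in H$ outside the stated span, and put
$$\tilde Q(x,z)=Q(x,z)-Q_{xS}Q_S^{-1}Q_{Sz},\qquad \tilde h(x)=h(x)-Q_{xS}Q_S^{-1}h_S. \tag{11}$$
There is $x_0\notin S$ with $\tilde h(x_0)\ne0$. For each $s\in S$, choose $x_s\notin S$ so close to $s$ that the matrix $(Q(s',x_s))_{s',s\in S}$ is nonsingular.

Call two points of $X\setminus S$ linked if they are joined by a finite sequence with $\tilde Q\ne0$ on consecutive pairs. The function $\tilde Q$ is continuous and positive on the diagonal of $X\setminus S$, so the classes of this relation are open. Since $X\setminus S$ is connected, there is only one class. Hence there is a finite $T\subset X\setminus S$ that contains $x_0$ and all $x_s$ and has an irreducible matrix $\tilde Q_T$.

Take $Z=S\cup T$. Block inversion shows that $P_{TT}=\tilde Q_T^{-1}$, which is also irreducible, and that $(Ph)_T=\tilde Q_T^{-1}\tilde h_T\neq0$. Thus $T\cup\{o\}$ is connected in $G_Z$. Lemma 2(b), applied to the functions $Q(\cdot,x_s)$, gives $W(S)=\mathbb R^S$.

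Finally, the functions $Q(\cdot,z)$ are linearly independent. If $H\ne\{0\}$, at least one of any two disjoint finite sets is therefore incompressible, and $d=\infty$. ∎

### E Proof of Theorem 5

Write $\mathcal E_\gamma=\operatorname{span}\{e^{\gamma x},e^{-\gamma x}\}$. A function in $\mathcal E_\gamma$ is determined by its values at any two points.

In case (a), $X$ is a pool, with $\varphi$ listing a basis of $H$ and the functions $\cos\langle\omega_j,x\rangle$ and $\sin\langle\omega_j,x\rangle$. In case (b), let $a<b$ lie in one component of $\mathbb R\setminus K$. Every function of $H[(a,b)]$ agrees on $[a,b]$ with a member of $\mathcal E_\gamma$. Hence the components and the points of $K$ are chains. This proves sufficiency.

Conversely, let $d<\infty$. Then $\dim H<\infty$, and there is a decomposition. If $R(0)=0$, then $R=0$ and (a) holds. Assume $R(0)>0$. Sufficiently close points are then correlated, so the idle set and its complement are both open. Since $H\ne\{0\}$, the idle set is empty.

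By eq.(4), $\operatorname{rank}Q_{SS'}\le\rho$ for disjoint finite $S,S'\subset B$. Passing to a limit gives
$$\operatorname{rank}\,\big(R(x_i-x_j)\big)_{i,j}\le\rho\quad\text{for any accumulation points }x_1,\dots,x_n\text{ of }B. \tag{12}$$

**The case $\tau>0$.** Let $x_1\prec x_2\prec x_3\prec x_4$ lie in a chain. By eq.(3), their correlation matrix maps $(-\lambda,1,-\lambda',0)^\top$ to a nonzero multiple of the second unit vector. Its inverse therefore has a zero entry.

On the other hand, if four distinct points are close together, their correlation matrix is close to $\tau I_4+R(0)\mathbf 1\mathbf 1^\top$, whose inverse has no zero entry. So a sufficiently small ball contains at most three points of each chain, and every point of $\mathbb R^L$ is an accumulation point of $B$.

By Bochner's theorem, $R(x)=\int e^{i\langle\omega,x\rangle}\nu(d\omega)$ for a finite symmetric measure $\nu$. By eq.(12), the functions $\omega\mapsto e^{i\langle\omega,x\rangle}$ span a space of dimension at most $\rho$ in $L^2(\nu)$. By continuity, the same holds for their restrictions to the support of $\nu$. Distinct characters are linearly independent, so the support has at most $\rho$ points. This gives (a).

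**The case $\tau=0$.** Theorem 4 gives $L=1$. By eq.(12) and positive definiteness, $B$ has finitely many accumulation points and is therefore countable. Let $K$ consist of $B$ and the least and greatest elements of the chains, where these exist. Fix $x\notin K$, and choose $a\prec x\prec b$ in its chain $C$.

*Step 1: for $p\prec p'$ in $C$, the set $(p,p')_C$ is a union of components of $\mathbb R\setminus\{p,p'\}$.* Define $\tilde Q$ by eq.(11) with $S=\{p,p'\}$. By eqs.(3) and (5), it vanishes between $(p,p')_C$ and its complement. It is continuous and positive on the diagonal outside $S$. Hence $(p,p')_C$ is both open and closed in $\mathbb R\setminus S$.

*Step 2: near $x$, chain intervals are real intervals.* Let $I$ be the component of $\mathbb R\setminus\{a,b\}$ containing $x$, so that $I\subset(a,b)_C$. Take $u<v$ in $I$, and denote the same two points in chain order by $p\prec p'$. By Step 1, both $(a,p')_C$ and $(p,b)_C$ contain the real interval $(u,v)$. Hence so does their intersection $(p,p')_C$.

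Thus, in $I$, real betweenness implies chain betweenness. Only one of three points can lie between the other two, so no point of $I\setminus[u,v]$ lies in $(p,p')_C$. Both unbounded components of $\mathbb R\setminus\{u,v\}$ meet $I$. Step 1 now gives $(p,p')_C=(u,v)$.

*Step 3: the form of $R$.* This step is a short version of the argument for stationary reciprocal processes (cf. Jamison, 1970). For small $\varepsilon>0$, apply eq.(3) to $x-\varepsilon,x,x+\varepsilon$, and put $r_n=R(n\varepsilon)$. Then $\lambda=\lambda'=r_1/(r_0+r_2)>0$, and
$$r_n=\lambda(r_{n-1}+r_{n+1})\quad(n\ne0),\qquad \alpha:=r_0-2\lambda r_1>0.$$
Here $\alpha$ is the mean square of the interpolation residual. The spectral measure $\nu$ of the sequence $(r_n)$ therefore satisfies
$$(1-2\lambda\cos\theta)\,\nu(d\theta)=\alpha\,d\theta/2\pi.$$
Since $\nu$ is nonnegative and finite, $\lambda<1/2$. The characteristic roots of the recurrence are then $\eta$ and $1/\eta$ with $0<\eta<1$, and boundedness gives $r_n=r_0\eta^n$ for $n\ge0$. Halving $\varepsilon$ repeatedly and using continuity, we obtain $R(z)=R(0)e^{-\gamma|z|}$ with $\gamma>0$.

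*Step 4: the form of $H$.* On $[u,v]\subset I$, eqs.(3) and (5) express each $h\in H$ as a combination of $Q(\cdot,u)$ and $Q(\cdot,v)$. So $h$ agrees with a member of $\mathcal E_\gamma$ near every point outside $K$. It remains to show that $B$ is finite.

Let $x_1<\dots<x_{2n}$ lie in $B$, and suppose that $g=\sum_jc_jQ(\cdot,x_{2j})$ vanishes at $x_1,x_3,\dots,x_{2n-1}$. On $(-\infty,x_2]$, the function $g$ is a multiple of $e^{\gamma x}$, so it vanishes there. On $[x_2,x_4]$, it belongs to $\mathcal E_\gamma$ and has the zeros $x_2$ and $x_3$, so it vanishes there too. Continuing, we find that $g(x_{2j})=0$ for all $j$, whence all $c_j=0$. The block of $Q$ between the odd and even points thus has rank $n$, so $n\le\rho$. This proves (b). ∎

### F Proofs of lemmas

**(Proof of Lemma 1)** The first assertion follows from eq.(2), applied to all finite $Z\supset S$. Thus $S$ is incompressible exactly when $W(S)=\mathbb R^S$.

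For $S'\subset S$, the restriction of $W(S)$ to $S'$ is contained in $W(S')$. This gives the assertion on subsets. If $\dim W(S)=r$, then $W(S)$ restricts onto $\mathbb R^{S'}$ for some $S'$ of size $r$, so $r\le d$. Finally, $W(S)$ contains $Q_S^{-1}h_S$ for all $h\in H$. Since $S$ is arbitrary, $\dim H\le d$. ∎

**(Proof of Lemma 2)** By definition, $(Ph)_S\in W(S)$. For $z\in T$, take a shortest path $o,z_1,\dots,z_\ell=z$ in $T\cup\{o\}$. We use induction on $\ell$.

Put $D=\{z_1,\dots,z_\ell\}$ and $Y=Z\setminus D$, and choose $h\in H$ with $(Ph)(z_1)\ne0$. Block inversion gives
$$Q_Y^{-1}h_Y=(Ph)_Y-P_{YD}\,v,\qquad\text{where } P_{DD}\,v=(Ph)_D. \tag{13}$$
Since $Y\supset S$, it follows that $P_{SD}v\in W(S)$.

The path is shortest, so $P_{DD}$ is tridiagonal with nonzero entries next to the diagonal, and $(Ph)(z_i)=0$ for $i>1$. If $v(z_\ell)=0$, then rows $\ell,\ell-1,\dots,2$ of the system in eq.(13) successively force $v=0$, contradicting row 1. Hence $v(z)\neq0$. The other columns of $P_{SD}$ lie in $W(S)$ by induction, so $P_{Sz}\in W(S)$. This proves (a).

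For (b), write
$$P_{SS}\,g_S=(Pg)_S-\sum_{z\in Z\setminus S}g(z)P_{Sz}.$$
The sum lies in $W(S)$ by (a). The first term lies in $W(S)$ if $g\in H$, and it is zero if $g=Q(\cdot,z)$ with $z\in Z\setminus S$. ∎

**(Proof of Lemma 3)** *Construction.* We grow a tree in $G_Z$. Initially, only $o$ is *discovered*. At each step, *select* a discovered vertex with the largest number of undiscovered neighbours, breaking ties in favour of the most recently discovered vertex. Discover all these neighbours, in any order, and make them its children. Stop when no discovered vertex has an undiscovered neighbour.

Partition $Z$ into the set $T$ of selected vertices, the set $\Lambda$ of discovered but unselected vertices, and the set $N$ of undiscovered vertices.

*The sets $N$ and $\Lambda$.* No edge leaves $N$. Thus, for $g\in H$ or $g=Q(\cdot,z)$ with $z\in Z\setminus N$, we have $P_{NN}g_N=(Pg)_N=0$. So $N$ is idle within $Z$.

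The points of $\Lambda$ are leaves of the tree, so removing any $S\subset\Lambda$ leaves the tree connected. Since $P_{SS}$ is invertible, Lemmas 2(b) and 1 show that $\Lambda$ is $d$-thin within $Z$.

Lemma 2(a) with $S=\Lambda$ gives the assertion on supports, because every point of $\Lambda$ is adjacent to its parent. It also gives
$$\operatorname{rank}P_{\Lambda T}\le d. \tag{14}$$

*Special vertices.* Call $v\in T$ *special* if it is of at least one of the following types:

1. $v$ has a child in $\Lambda$;
2. $v$ has at least two children in $T$;
3. $v$ is the last discovered neighbour of some $u\in\Lambda$.

For each vertex of type 1, choose a child in $\Lambda$. This child is not adjacent to any vertex selected before its parent. In the order of selection, these pairs give a triangular submatrix of $P_{\Lambda T}$ with nonzero diagonal. By eq.(14), there are at most $d$ vertices of type 1.

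In the subtree on $T\cup\{o\}$, every childless vertex of $T$ is of type 1. A rooted tree has fewer branching vertices than childless ones, so there are at most $d$ vertices of type 2.

For each vertex $v$ of type 3, choose a corresponding $u$. It is not adjacent to any vertex discovered after $v$. In the order of discovery, these pairs again give a triangular submatrix with nonzero diagonal. So there are at most $d$ vertices of type 3.

*The chains.* A nonspecial vertex of $T$ has exactly one child, and this child is in $T$. Follow children from each vertex of $T$ until a special vertex is first reached. This partitions $T$ into at most $3d$ downward paths $v_0,\dots,v_n$ in which only $v_n$ is special. We claim that, for $0<i<n$, the only neighbours of $v_i$ in $G_Z$ are $v_{i-1}$ and $v_{i+1}$.

When $v_{i-1}$ was selected, it had exactly one undiscovered neighbour. By the selection rule, every discovered vertex then had at most one. After that step, $v_i$ was the most recently discovered vertex and had an undiscovered neighbour. So $v_i$ was selected next, and $v_{i+1}$ was its only undiscovered neighbour.

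Suppose that $v_i$ has a further neighbour $u$. Then $u$ was discovered before $v_{i-1}$ was selected. At that time $v_i$ was an undiscovered neighbour of $u$, and hence the only one. In particular, $u$ had not been selected, so $u\ne o$. Afterwards $u$ had no undiscovered neighbour and was never selected. Thus $u\in\Lambda$, and $v_i$ is its last discovered neighbour. This makes $v_i$ special, a contradiction. The claim follows.

Finally, let $J$ be the set of vertices strictly between two vertices $a$ and $b$ of one path. For $g\in H$ or $g=Q(\cdot,z)$ with $z\in Z\setminus J$, the claim gives
$$0=(Pg)_J=P_{JJ}\,g_J+P_{Ja}\,g(a)+P_{Jb}\,g(b).$$
Solving for $g_J$ gives eq.(3). Each path is therefore a chain within $Z$. ∎

**(Proof of Lemma 4)** This is a version of the fact that bounded rank on disjoint rows and columns implies bounded rank up to the diagonal (see Karam, 2026, Section 4).

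Let $\Lambda$ be $d$-thin. Let $r\le d$ be the largest dimension of $H[S]$ restricted to $S$, over finite $S\subset\Lambda$. The bound $r$ also holds for infinite subsets $J\subset\Lambda$. Indeed, linear independence on $J$ is witnessed on a finite $S\subset J$, and $H[J]\subset H[S]$.

Take a finite $S$ attaining $r$. Choose functions $g_1,\dots,g_r$, each in $H$ or of the form $Q(\cdot,z)$ with $z\notin S$, that are independent on a set $I\subset S$ of size $r$. Remove the at most $r$ points $z$ used here from $\Lambda$, and call the remainder $\Lambda_1$. Then $I\subset\Lambda_1$ and $g_j\in H[\Lambda_1]$.

For $x\in\Lambda_1\setminus I$, put $J=\Lambda_1\setminus\{x\}$. The $g_j$ are independent on $J$, so they span the restriction of $H[J]$ to $J$. Hence $Q(\cdot,x)$ agrees on $J$ with a combination $g^x$ of the $g_j$. Put $\sigma(x)=Q(x,x)-g^x(x)$.

Suppose that $\sigma\le0$ at $r+1$ points. Some nonzero vector $v$ supported on them is orthogonal to every $g_j$. Then $v^\top Qv=\sum_x\sigma(x)v(x)^2\le0$, contradicting positive definiteness. Hence $B=\{x\in\Lambda_1\setminus I:\sigma(x)>0\}$ omits at most $3r$ points of $\Lambda$.

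Let the components of $\varphi$ be a basis of $H[B]$ restricted to $B$. There are at most $r$ of them. On $B\times B$, the kernel $Q(x,x')-\sigma(x)\delta_{xx'}$ is symmetric, and each of its columns $g^{x'}$ lies in their span. It therefore equals $\varphi(x)^\top\Gamma\varphi(x')$ for some $\Gamma$. Thus $B$ is a pool of rank at most $d$. ∎
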